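# Optimizing the Adversarial Perturbation with Re-weighted Momentum: Near-Minimax Convergence for Every Set of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell_\infty$ attack maximizes a loss over a box. For concave losses, Tao et al. state that their momentum attack AdaMI has error $O(\sum_i\|g_{1:T,i}\|/T)$, the data-dependent rate of AdaGrad. We show that this rate can be improved under the same assumption. We present AdaRM, which re-optimizes its momentum weights and its diagonal adaptive matrix after every gradient. Its bound replaces the norm of each coordinate's gradient history by the distance to a common $k$-dimensional subspace, at the price of a term that decays like $e^{-T/(72k)}$. This holds for all $k$ and all subspaces at once, and $k=0$ recovers the AdaMI bound. We also prove a nearly matching lower bound. For every symmetric convex set of possible gradients, AdaRM matches the best randomized method designed for that set, up to a constant in the accuracy and a $(\log\log)^2$ factor in the number of gradients. It attains every polynomial minimax rate up to a constant. AdaRM needs no knowledge of the set, but it solves a convex subproblem at each iteration.

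## I. Introduction

Deep networks classify natural images accurately, yet a small, deliberately chosen perturbation can change their predictions [1]. Such adversarial examples (AEs) are usually found by maximizing a loss over a box around the clean input. Every gradient costs a pass through the network, so the number of gradients is a natural measure of an attack's cost.

The standard attacks PGD [2] and MI-FGSM [3] move along the sign of a gradient or of a momentum. Both kinds of update can fail on convex problems [4], [5]. Tao, Long, Liu, Li and Tao [6] replace the sign by a momentum-based adaptive matrix. Their main theorem bounds the error of the resulting attack, AdaMI, by $O(\sum_i\|g_{1:T,i}\|/T)$. The later MDCS-MI [7] has rate $O(1/\sqrt T)$.

These guarantees leave three questions open. First, a single coordinate with persistently large gradients holds the bound at order $1/\sqrt T$. *Can the largest coordinates be removed from the sum?* Second, the bound does not notice when the gradients lie close to a low-dimensional subspace. *Can an attack exploit such a subspace without knowing it?* Finally, any further structure would raise the same question again. *Is there one attack that is nearly optimal whatever set the gradients come from?*

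The bound of [6] has the form introduced with AdaGrad [8]. With stochastic or online gradients, diagonal adaptive methods are minimax optimal on boxes [9], and order $1/\sqrt T$ is unavoidable even in one dimension. With exact gradients, cutting-plane methods converge like $e^{-cT/d}$ [10]–[12], but this says nothing when $T\ll d$. Methods that cover both the subgradient regime and the cutting-plane regime are known in Euclidean geometry [13], [14].

The closest work on optimality is by Bullins, Guzmán, Martínez-Rubio and Molina [15]. They determine, up to polylogarithmic factors, the complexity of $\ell_q$-Lipschitz optimization over $\ell_p$ balls, and efficient algorithms are given in [16]. They also partially answer Sridharan's question [17] of whether oracle complexity can be bounded above by the fat-shattering dimension. These results concern a prescribed geometry. Here the domain is a box, while the gradient set is arbitrary and unknown. Our contributions are as follows.

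- We connect the adaptive matrix of AdaGrad with the method of inscribed ellipsoids [11]. The result is a potential that grows by an absolute constant with every gradient, in any dimension.
- We present AdaRM and prove a data-dependent bound that implies the bound of [6] and can be exponentially smaller.
- We prove that AdaRM is nearly minimax optimal for all symmetric convex gradient sets simultaneously. For boxes, the proof also gives a dimension-free upper bound in terms of the fat-shattering dimension.

## II. Optimization Problems

This section fixes the problem and the measure of progress. An attack solves
$$\max_{x\in\mathbf Q}J(x),\tag{1}$$
where $\mathbf Q\subset\mathbb R^d$ is the $\ell_\infty$ ball of radius $\epsilon$ around the clean input, intersected with the valid pixel range. Thus $\mathbf Q$ is a box whose half side lengths lie in $(0,\epsilon]$. We write $x^*$ for a maximizer, $P_{\mathbf Q}$ for clipping to $\mathbf Q$, and $\|\cdot\|$ for the Euclidean norm.

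Let $J$ be concave, and let $a_t=\nabla J(x_t)$ be the gradient, or any supergradient, at the $t$-th query. The *cut* $\ell_t(z)=\langle a_t,z-x_t\rangle$ satisfies $\ell_t(x^*)\ge J(x^*)-J(x_t)\ge0$. By linear programming duality,
$$\gamma_T:=\max_{z\in\mathbf Q}\min_{1\le t\le T}\ell_t(z)=\min_\pi\max_{z\in\mathbf Q}\sum_{t=1}^T\pi_t\ell_t(z),\tag{2}$$
where $\pi$ ranges over probability vectors. Let $\bar x_T=\sum_t\pi_tx_t$ for an optimal $\pi$. Jensen's inequality gives
$$J(x^*)-J(\bar x_T)\le\sum_t\pi_t\ell_t(x^*)\le\gamma_T.\tag{3}$$
This is an accuracy certificate in the sense of [18].

## III. Optimization-based Attacks

We now recall the attacks that serve as our benchmark. PGD iterates $x_{t+1}=P_{\mathbf Q}(x_t+\alpha\,\mathrm{sign}(a_t))$. MI-FGSM replaces $a_t$ by the momentum
$$g_{t+1}=\mu_tg_t+a_t/\|a_t\|_1,\tag{4}$$
with constant $\mu_t$. AdaMI takes $\mu_t=\mu\lambda^{t-1}$ with $0<\lambda<1$, and updates
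$$v_{t+1,i}=\beta v_{t,i}+(1-\beta)g_{t+1,i}^2,\qquad x_{t+1}=P_{\mathbf Q}\Big(x_t+\frac{\alpha}{\sqrt t}(V_{t+1}+\delta I)^{-1/2}g_{t+1}\Big),$$
where $V_t=\mathrm{diag}(v_t)$. Theorem 1 of [6] states that its averaged iterate has error
$$O\Big(\frac1T\sum_{i=1}^d\|g_{1:T,i}\|\Big),\tag{5}$$
where $g_{1:T,i}$ is the history of coordinate $i$. Our proofs do not use that theorem.

## IV. The Connection between AdaGrad and Inscribed Ellipsoids

This section explains the potential behind our method. A translation and a diagonal scaling turn $\mathbf Q$ into $[-1,1]^d$. They preserve $\gamma_T$ and multiply each gradient coordinate by at most $\epsilon$. The algorithm and all proofs use these coordinates, and the theorems are stated in the original ones.

Let $A$ have rows $a_t^\top$ and columns $A_i$. A bound of AdaGrad type says that error $\gamma$ can persist for at most a constant times
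$$\frac2\gamma\sum_i\|A_i\|=\inf_\Lambda\big\{\operatorname{tr}\Lambda+\operatorname{tr}(\gamma^{-2}A\Lambda^{-1}A^\top)\big\}$$
iterations, where $\Lambda$ is positive diagonal. We aim to replace the second trace by $\log\det(I+\gamma^{-2}A\Lambda^{-1}A^\top)$, so that large eigenvalues count only logarithmically. Determinants of this kind also occur in the second-order perceptron [19].

The method of inscribed ellipsoids [11] queries the center $m$ of the largest ellipsoid $\{m+\Sigma^{1/2}u:\|u\|\le1\}$ that lies in $\mathbf Q$ and satisfies all cuts. Its potential is $-\log\det\Sigma$. We require only the center to lie in $\mathbf Q$, and use
$$R(m,\Sigma)=\sum_{i=1}^d\log\big(e^{m_i^2}+\Sigma_{ii}\big)-\log\det\Sigma.\tag{6}$$
For small $\Sigma$, the last term dominates, as in [11]. For diagonal $\Sigma=\Lambda^{-1}$, we have $R\le e\operatorname{tr}\Lambda$, which corresponds to the first term of the AdaGrad bound.

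## V. The Proposed AdaRM

Put $\kappa=1/(300d)$, $a_0=\kappa(1,\dots,1)^\top$ and $\ell_0(z)=2+\langle a_0,z\rangle$. This auxiliary cut is at least $1$ on $\mathbf Q$, and serves only to make the minimum below exist. Define
$$\mathcal F_t=\Big\{(m,\Sigma):m\in\mathbf Q,\ \Sigma\succ0,\ \sqrt{a_s^\top\Sigma a_s}\le\ell_s(m)\text{ for }0\le s\le t\Big\},\qquad R_t=\min_{\mathcal F_t}R.$$

**Algorithm 1 (AdaRM: adaptive re-weighted momentum).** For $t=1,2,\dots$:

1. Find $(x_t,\Sigma_t)\in\mathcal F_{t-1}$ with $R(x_t,\Sigma_t)\le R_{t-1}+1/56$.
2. Query $a_t=\nabla J(x_t)$.
3. Compute $\gamma_t$ and the current output $\bar x_t$ from (2). If $\gamma_t=0$, stop, since $\bar x_t$ is optimal.

The exact minimizer $(m,\Sigma)$ over $\mathcal F_t$ is a clipped momentum scaled by a diagonal matrix. By Lemma 1 in the Appendix, there are weights $w_s\ge0$ such that
$$m=P_{\mathbf Q}(V^{-1/2}g),\qquad g=\sum_{s=0}^t\frac{w_sa_s}{\ell_s(m)},\qquad v_i=e^{m_i^2}(M-M\Sigma M)_{ii},\tag{7}$$
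where $V=\mathrm{diag}(v)$ and $M=\sum_sw_sa_sa_s^\top/\ell_s(m)^2$. Here $M_{ii}$ is a weighted sum of squared gradients, as in AdaGrad, and subtracting $M\Sigma M$ discounts the dominant directions. Unlike in (4), all weights are chosen afresh after each query.

Step 1 is a convex problem after a change of variables. Writing $\log z=\min_\nu(e^\nu z-\nu-1)$ and dualizing the constraints on $\Sigma$ gives
$$R_t=\min_{m,\nu}\max_{w\ge0}\Big\{\sum_i\big(e^{\nu_i+m_i^2}-\nu_i\big)-\sum_sw_s+\log\det\big(\mathrm{diag}(e^\nu)+M\big)\Big\},$$
where $m\in\mathbf Q$ and all $\ell_s(m)>0$. The expression is concave in $w$. By the Cauchy–Binet formula its last term is a log-sum-exp of convex functions, so it is convex in $(m,\nu)$. The determinant reduces to one of order $t+1$.

We use the assumption of [6].

**Assumption 1.** $J$ is concave on $\mathbf Q$, and $\|\nabla J(x)\|_1\le G$ for all $x\in\mathbf Q$.

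For a matrix $A$ with columns $A_1,\dots,A_d\in\mathbb R^T$, define
$$S_k(A)=\min_{\dim U\le k}\sum_{i=1}^d\operatorname{dist}(A_i,U),$$
where $U$ ranges over linear subspaces of $\mathbb R^T$. In particular, $S_0(A)=\sum_i\|A_i\|$.

**Theorem 1.** *Let Assumption 1 hold, and run AdaRM for $T$ iterations. Let $A$ be any matrix with rows $c_ta_t^\top$, $1\le t\le T$, where $c_t\ge1$. Then*
$$J(x^*)-J(\bar x_T)\le\gamma_T\le\frac{100\,\epsilon}{T}\min_{k\ge0}\Big\{S_k(A)+e^{-T/(72k)}S_0(A)\Big\},\tag{8}$$
*where the exponential is $0$ for $k=0$. Moreover, if $\gamma_T>0$, then*
$$T\le18\sum_{i=1}^d\log\Big(1+\frac{\sqrt e\,\epsilon\|A_i\|}{\gamma_T}\Big).\tag{9}$$

To state optimality, let $H=-H$ be a compact convex set contained in $\{a:\|a\|_1\le G\}$. An *$H$-instance* is a concave $J$ with an oracle that returns $J(x)$ and a supergradient in $H$. Let $N(H,\Delta)$ be the least $n\ge1$ for which some randomized algorithm has expected error at most $\Delta$ at its $n$-th query on every $H$-instance. That algorithm may know $H$ and $\Delta$, and may use unlimited computation.

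**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $d$, every $H$ and every $H$-instance, AdaRM has the following properties.*

*(a) For $0<\Delta\le\epsilon G$, its error is at most $\Delta$ whenever*
$$T\ge C\,N(H,c\Delta)\,\log^2\!\big(2+\log(\epsilon G/\Delta)\big).$$

*(b) Suppose that $\Gamma,p>0$ and $N(H,\Delta)\le1+(\Gamma/\Delta)^p$ for all $\Delta>0$. Then its error is at most $C_p\Gamma T^{-1/p}$ for all $T$, where $C_p$ depends only on $p$.*

Several remarks help to interpret these results.

- Theorem 1 contains the bound (5). Take $c_t=G/\|a_t\|_1$, and form the momentum (4) from the observed gradients with any $0\le\mu_t\le\mu$. Since $a_t/\|a_t\|_1=g_{t+1}-\mu_tg_t$, we have $S_0(A)\le(1+\mu)G\sum_i\|g_{1:T+1,i}\|$. Now take $k=0$.
- With $c_t=1$ we have $S_0(A)\le TG$ and $S_d(A)=0$. The same run therefore has the cutting-plane rate $100\epsilon Ge^{-T/(72d)}$.
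- A data-dependent bound is evaluated along the method's own trajectory. Theorem 2 gives a comparison with other methods that does not depend on trajectories.
- AdaRM needs none of $T$, $G$, $k$, $H$ or $\Delta$, and it uses no function values.
- The gain is in the number of gradients. AdaRM stores all past gradients, and its iterations cost more arithmetic than those of AdaMI.

## VI. Examples

We compare the guarantees analytically. No numerical experiments are reported.

### A. Comparing with AdaMI

AdaMI itself cannot satisfy (8) with any fixed parameters. Let $\mathbf Q=[-1,1]^2$ and $J(z)=-|z_1|+\eta z_2$. Start at $0$, and let the oracle return gradients $(\pm1,\eta)$.

Because $\mu_t\to0$, the second coordinate of the momentum stays in $[0,C'\eta]$, where $C'$ depends only on $\mu$ and $\lambda$. In $T$ steps, the second coordinate of the iterate therefore moves by at most $2\alpha C'\eta\sqrt{T/\delta}$. Choose $\eta=\min\{1,\sqrt\delta/(4\alpha C')\}/\sqrt T$, so that this movement is at most $1/2$. Every average of these iterates then has error at least $\eta/2=\Omega(T^{-1/2})$. On the same problem, AdaRM has error at most $200e^{-T/144}$.

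### B. Decaying Coordinates

Suppose that $|\partial_iJ|\le i^{-s}$ for some $s>1$, after an unknown permutation of the coordinates. The AdaGrad bound gives $O(\epsilon T^{-1/2})$. Bounding the sum in (9) by an integral gives $T\le C_s(\epsilon\sqrt T/\gamma_T)^{1/s}$. Hence AdaRM has error $O(\epsilon T^{1/2-s})$, uniformly in $d$.

### C. Nearly Affine Models

For an affine classifier with $k$ logits, the log-probability of a target class is concave, and its gradients lie in a $k$-dimensional subspace. Suppose more generally that $J$ is concave and its gradients lie within Euclidean distance $\eta$ of an unknown such subspace. Cauchy–Schwarz gives $S_k(A)\le\eta\sqrt{dT}$, so the error is at most
$$100\epsilon\big(\eta\sqrt{d/T}+Ge^{-T/(72k)}\big).$$
Only the residual $\eta$ contributes to the $T^{-1/2}$ term.

## VII. Conclusion

With exact gradients, the data-dependent rate of AdaMI is not optimal. Re-weighting the momentum and the adaptive matrix gives a stronger bound under the same assumption, and the resulting method is nearly minimax for every symmetric convex gradient set. We do not know whether the iterated logarithm in Theorem 2(a) is necessary. The analysis concerns concave losses and makes no claim about transferability.

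## Appendix

### A. Convergence Analysis of AdaRM

We take $\mathbf Q=[-1,1]^d$ and $\epsilon=1$. By (3), we may assume $\gamma:=\gamma_T>0$. Then every $a_t$ is nonzero, and $\mathcal F_0\supset\dots\supset\mathcal F_T\neq\emptyset$. For a pair $(m,\Sigma)$, put
$$q_i=\frac1{e^{m_i^2}+\Sigma_{ii}},\qquad p_i=q_ie^{m_i^2}=1-q_i\Sigma_{ii}.$$
Note that $q_i\le p_i$.

**Lemma 1.** *For $0\le t\le T$, the minimum $R_t\ge0$ is attained. At a minimizer $(m,\Sigma)$ there are $w_s\ge0$, with $w_s=0$ unless $a_s^\top\Sigma a_s=\ell_s(m)^2$, such that*
$$\Sigma^{-1}=\mathrm{diag}(q)+\sum_sw_s\frac{a_sa_s^\top}{\ell_s(m)^2},\tag{10}$$
$$\sum_ip_im_i(z_i-m_i)\ge\sum_sw_s\Big(\frac{\ell_s(z)}{\ell_s(m)}-1\Big)\quad\text{for all }z\in\mathbf Q.\tag{11}$$

*Proof.* Let $\hat\Sigma_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Then
$$R=\sum_i\log(1+e^{m_i^2}/\Sigma_{ii})-\log\det\hat\Sigma.$$
Both terms are nonnegative, the second by Hadamard's inequality. On a sublevel set of $R$, each $\Sigma_{ii}$ and $\det\hat\Sigma$ are therefore bounded away from zero. Since $\operatorname{tr}\hat\Sigma=d$, so is $\lambda_{\min}(\hat\Sigma)$. The auxiliary cut gives $\kappa^2\lambda_{\min}(\hat\Sigma)\operatorname{tr}\Sigma\le9$. Thus the sublevel sets in $\mathcal F_t$ are compact.

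Write the constraints as $\log(a_s^\top\Sigma a_s)-2\log\ell_s(m)\le0$. For small $\xi>0$, the direction $(-\xi m,-\Sigma)$ strictly decreases these functions and all active box constraints. Hence the Karush–Kuhn–Tucker conditions hold. Stationarity in $\Sigma$ is (10), and the condition in $m$ is (11). ∎

Condition (11) says that $m_i$ is $g_i/p_i$ clipped to $[-1,1]$. Equation (10) gives $q_ip_i=(M-M\Sigma M)_{ii}$. Together these prove (7).

Fix $t$ and a minimizer $(m,\Sigma)$. Below, sums over $s$ include only the indices with $w_s>0$. With $e_i$ the standard basis vectors, define
$$b_i=\sqrt{q_i}\,\Sigma^{1/2}e_i,\qquad u_s=\Sigma^{1/2}a_s/\ell_s(m).$$
Then $\|b_i\|^2=1-p_i$ and $\|u_s\|=1$, and (10) becomes
$$\sum_ib_ib_i^\top+\sum_sw_su_su_s^\top=I.\tag{12}$$
For another pair $(m',\Sigma')\in\mathcal F_t$, with associated $p',q'$, set
$$Z=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2},\qquad F=Z\Sigma^{1/2},\qquad\tau_s=\ell_s(m')/\ell_s(m),$$
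$$b_i'=\sqrt{q_i'}\,Fe_i=\sqrt{q_i'/q_i}\,Zb_i,\qquad u_s'=Fa_s/\ell_s(m')=Zu_s/\tau_s.$$
Since $F^\top F=\Sigma'$, we have $\|b_i'\|^2=1-p_i'$ and $\|u_s'\|\le1$. Let $\rho(z)=z-1-\log z\ge0$.

**Lemma 2.** *We have $R(m',\Sigma')-R_t\ge P_1+P_2$, where*
$$P_1=\sum_i\|b_i-b_i'\|^2+\sum_sw_s\|u_s-u_s'\|^2,$$
$$P_2=\sum_ip_i\big[\rho(p_i'/p_i)+(m_i'-m_i)^2\big]+2\sum_sw_s\rho(\tau_s).$$

*Proof.* Apply $-2\log z\ge(1-z^2)+(1-z)^2$ to the eigenvalues of $rZ$. For every vector $v$ and every $r>0$, this gives
$$-2v^\top(\log Z)v\ge2\|v\|^2\log r+\|v\|^2-\|rZv\|^2+\|v-rZv\|^2.\tag{13}$$
By (6),
$$R(m',\Sigma')-R_t=-\sum_i\log(q_i'/q_i)-2\operatorname{tr}\log Z.$$
Expand the trace using (12). Apply (13) to $b_i$ with $r=\sqrt{q_i'/q_i}$, and to $u_s$ with $r=1/\tau_s$. We obtain
$$R(m',\Sigma')-R_t\ge P_1+\sum_i\big[p_i'-p_i-p_i\log(q_i'/q_i)\big]-2\sum_sw_s\log\tau_s.$$
Since $q_i=p_ie^{-m_i^2}$, the bracket equals
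$$p_i\rho(p_i'/p_i)+p_i(m_i'-m_i)^2+2p_im_i(m_i'-m_i).$$
By (11), the last terms sum to at least $2\sum_sw_s(\tau_s-1)$. ∎

**Lemma 3.** *For $0\le t<T$, we have $R_{t+1}\ge R_t+1/8$.*

*Proof.* Let $(m',\Sigma')$ minimize $R$ over $\mathcal F_{t+1}\subset\mathcal F_t$. Write $\tilde m=x_{t+1}$, and let $\tilde\tau_s,\tilde P_2$ be the quantities of Lemma 2 for the pair $(x_{t+1},\Sigma_{t+1})\in\mathcal F_t$. Step 1 of the algorithm gives $\tilde P_2\le1/56$.

Put $y=F^{-\top}(m'-\tilde m)$. The new cut says that $0<\|Fa_{t+1}\|\le\langle Fa_{t+1},y\rangle$, so $\|y\|\ge1$. Let $\hat y=y/\|y\|$. We bound its inner products with the primed vectors.

First, $\langle b_i',y\rangle=\sqrt{q_i'}(m_i'-\tilde m_i)$. Using $q_i'\le p_i'$ and $|m_i'-\tilde m_i|\le2$, we get
$$|\langle b_i',\hat y\rangle|\le2\big|\sqrt{p_i'}-\sqrt{p_i}\big|+\sqrt{p_i}\,|m_i'-m_i|+\sqrt{p_i}\,|\tilde m_i-m_i|.$$
Since $\rho(z)-(\sqrt z-1)^2=2\rho(\sqrt z)\ge0$, Cauchy–Schwarz yields
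$$\langle b_i',\hat y\rangle^2\le6p_i\big[\rho(p_i'/p_i)+(m_i'-m_i)^2+(\tilde m_i-m_i)^2\big].\tag{14}$$

Second, $\langle u_s',y\rangle=1-\tilde\tau_s/\tau_s$. With $\zeta=(\tau_s-\tilde\tau_s)/(\tau_s+\tilde\tau_s)$,
$$|\langle u_s',\hat y\rangle|\le\min\{1,|1-\tilde\tau_s/\tau_s|\}\le3|\zeta|.$$
The last step follows by treating $\tilde\tau_s\le2\tau_s$ and $\tilde\tau_s>2\tau_s$ separately. Also
$$\rho(\tau_s)+\rho(\tilde\tau_s)=2\rho\big((\tau_s+\tilde\tau_s)/2\big)-\log(1-\zeta^2)\ge\zeta^2.$$
Therefore
$$\langle u_s',\hat y\rangle^2\le9\big[\rho(\tau_s)+\rho(\tilde\tau_s)\big].\tag{15}$$

By (12), the triangle inequality, (14) and (15),
$$1=\Big(\sum_i\langle b_i,\hat y\rangle^2+\sum_sw_s\langle u_s,\hat y\rangle^2\Big)^{1/2}\le\sqrt{P_1}+\sqrt{6(P_2+\tilde P_2)}\le\sqrt{7(P_1+P_2+\tilde P_2)}.$$
Lemma 2 now gives $R_{t+1}-R_t\ge1/7-1/56=1/8$. ∎

**Lemma 4.** *For $A$ as in Theorem 1 and every $\Lambda=\mathrm{diag}(\lambda_i)\succ0$,*
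$$\frac T9\le\sum_i\log(1+e\lambda_i)+\log\det\big(I+\gamma^{-2}A\Lambda^{-1}A^\top\big).\tag{16}$$

*Proof.* Let $z$ attain the first maximum in (2), and put
$$\Sigma=\big(\Lambda+\kappa I+a_0a_0^\top+\gamma^{-2}A^\top A\big)^{-1}.$$
Since $\ell_0(z)\ge1$, $\ell_t(z)\ge\gamma$ and $c_t\ge1$, we have $\Sigma^{-1}\succeq a_sa_s^\top/\ell_s(z)^2$ for all $0\le s\le T$. Thus $(z,\Sigma)\in\mathcal F_T$.

Write $\Lambda'=\Lambda+\kappa I$. Using $\Sigma_{ii}\le1/(\lambda_i+\kappa)$, we find
$$R_T\le\sum_i\log\big(1+e(\lambda_i+\kappa)\big)+\log\det\big(I+\Lambda'^{-1}(a_0a_0^\top+\gamma^{-2}A^\top A)\big).$$
Removing $\kappa$ from the first sum lowers it by at most $e\kappa d$. Removing $a_0a_0^\top$ lowers the log-determinant by at most $\|a_0\|^2/\kappa=\kappa d$. The remaining determinant equals $\det(I+\gamma^{-2}A\Lambda'^{-1}A^\top)$, and it does not decrease when $\Lambda'$ is replaced by $\Lambda$.

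By Lemmas 1 and 3, $R_T\ge T/8$. The right side of (16) is therefore at least $T/8-(e+1)/300\ge T/9$. ∎

Zero columns of $A$ can be discarded from (16) by letting their $\lambda_i$ tend to $0$. We do so from now on.

**Proof of Theorem 1.** By Sylvester's identity and Hadamard's inequality, the determinant in (16) is at most $\prod_i(1+\|A_i\|^2/(\gamma^2\lambda_i))$. Taking $\lambda_i=\|A_i\|/(\sqrt e\,\gamma)$ proves (9). Writing $S_k=S_k(A)$, we obtain in particular
$$\gamma\le30S_0/T,\tag{17}$$
which is the case $k=0$ of (8).

Let $k\ge1$, and let $U$ attain $S_k$. Choose
$$\lambda_i=\frac{\operatorname{dist}(A_i,U)}{\sqrt e\,\gamma}+\frac{k\|A_i\|}{eS_0},$$
so that $e\sum_i\lambda_i=\sqrt eS_k/\gamma+k$. The matrix $\gamma^{-2}\sum_iA_iA_i^\top/\lambda_i$ has trace at most $eS_0^2/(k\gamma^2)$. Its block on $U^\perp$ has trace at most $\sqrt eS_k/\gamma$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the arithmetic–geometric mean inequality on $U$, and $\log(1+z)\le z$ on $U^\perp$. Then (16) gives
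$$\frac T9\le\frac{2\sqrt eS_k}{\gamma}+k+k\log(1+eX^2),\qquad X=\frac{S_0}{k\gamma}.$$
If the first term is at least $T/18$, then $\gamma\le60S_k/T$.

Otherwise $\log(1+eX^2)\ge n-1$, where $n=T/(18k)$. For $n\ge2$ this implies $X\ge\frac34e^{n/2-1}$. Since $ne^{-n/4}\le4/e$,
$$\gamma=\frac{18nS_0}{TX}\le24e\,ne^{-n/2}\frac{S_0}T\le96e^{-n/4}\frac{S_0}T.$$
For $n<2$, the final bound follows from (17). As $n/4=T/(72k)$, this proves (8).

Rescaling the box multiplies each column of $A$ by at most $\epsilon$, which gives the stated form in the original coordinates. ∎

### B. Optimality Analysis of AdaRM

Rescaling preserves $N(H,\Delta)$ when $H$ is rescaled along with the gradients, and it replaces $G$ by at most $\epsilon G$. We therefore keep $\mathbf Q=[-1,1]^d$ and $\gamma=\gamma_T>0$. The rows of $A$ are now the gradients $a_t\in H$.

Let $\mathrm{fat}(r)$ be the largest $k$ for which some $h_1,\dots,h_k\in H$ satisfy
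$$[-r,r]^k\subset\{(\langle h_1,x\rangle,\dots,\langle h_k,x\rangle):x\in\mathbf Q\}.\tag{18}$$
This function is nonincreasing and vanishes for $r>G$. For $K\subset\mathbb R^T$, let $\mathcal N(K,r)$ be the least number of translates of $[-r,r]^T$ that cover $K$.

We first show that a long run of AdaRM forces the set $A\mathbf Q$ to be large. The argument adapts Lewis's change of density [20] and Ball's volume estimate for zonotopes [21].

**Lemma 5.** $\log\mathcal N(A\mathbf Q,\gamma/144)\ge T/144$.

*Proof.* Let $B=A/\gamma$ and $W=I+B\Lambda^{-1}B^\top$. Choose the positive diagonal $\Lambda$ that minimizes $\operatorname{tr}\Lambda+\log\det W$. It exists because this function diverges when some $\lambda_i$ tends to $0$ or $\infty$. Stationarity gives $\lambda_i^2=B_i^\top W^{-1}B_i$, and hence
$$\operatorname{tr}\Lambda=\operatorname{tr}(I-W^{-1})\le\log\det W.$$
By (16), $\log\det W\ge T/(9e+9)\ge T/36$.

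Let $Y=[B\ \ I]$, and assign the weight $\lambda_j=1$ to each appended column. Then $W=\sum_jY_jY_j^\top/\lambda_j$, and $\|W^{-1/2}Y_j\|\le\lambda_j$ for every column. For a set $\mathcal S$ of $T$ columns, Hadamard's inequality gives $|\det Y_{\mathcal S}|\le\sqrt{\det W}\prod_{j\in\mathcal S}\lambda_j$. By Cauchy–Binet,
$$\det W=\sum_{\mathcal S}\frac{(\det Y_{\mathcal S})^2}{\prod_{j\in\mathcal S}\lambda_j}\le\sqrt{\det W}\sum_{\mathcal S}|\det Y_{\mathcal S}|.$$
The volume formula for zonotopes now yields
$$\operatorname{vol}\big(B\mathbf Q+[-1,1]^T\big)=2^T\sum_{\mathcal S}|\det Y_{\mathcal S}|\ge2^Te^{T/72}.$$
This volume is at most $\mathcal N(B\mathbf Q,r)\,2^T(1+r)^T$ for every $r>0$. Take $r=1/144$. ∎

We use the following theorem of Mendelson and Vershynin [22, Theorem 1]. A set $K\subset\mathbb R^T$ *$r$-shatters* a set $\mathcal S$ of coordinates if there are levels $o_t$ with this property: for every sign pattern $\sigma$, some $y\in K$ satisfies $\sigma_t(y_t-o_t)\ge r$ for all $t\in\mathcal S$.

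*There are absolute constants $c_0,C_0>0$ such that, for $0<\theta<1$, every $K\subset[-1,1]^T$ can be covered by at most $(2/\theta)^{C_0v}$ Euclidean balls of radius $\theta\sqrt T$. Here $v$ is the largest size of a set that is $c_0\theta$-shattered by $K$.*

**Lemma 6.** *There are absolute constants $c_1,C_1>0$ such that*
$$T\le C_1\sum_{j\ge1}\log(j+1)\,\mathrm{fat}(c_12^{j/2}\gamma).\tag{19}$$

*Proof.* The set $K=A\mathbf Q$ is symmetric and convex. Suppose it $r$-shatters $\mathcal S$. Half the difference of the points for $\sigma$ and $-\sigma$ is a point $y\in K$ with $\sigma_ty_t\ge r$ on $\mathcal S$. Comparing support functions shows that the projection of $K$ contains $[-r,r]^{\mathcal S}$. Hence $|\mathcal S|\le\mathrm{fat}(r)$.

Let $K_r=K\cap[-r,r]^T$ and $0<\theta\le1/4$. By the cited theorem, $K_r$ is covered by $(2/\theta)^{C_0\mathrm{fat}(c_0\theta r)}$ Euclidean balls of radius $\theta r\sqrt T$. A point of such a ball differs from its center by more than $r/4$ in at most $\omega T$ coordinates, where $\omega=16\theta^2\le1$. In each of these coordinates, four intervals of radius $r/4$ cover $[-r,r]$. The number of cubes of radius $r/4$ needed per ball is therefore at most
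$$\sum_{l\le\omega T}\binom Tl4^l\le(4/\omega)^{\omega T}(1+\omega)^T\le(4e/\omega)^{\omega T}.$$
Consequently,
$$\log\mathcal N(K_r,r/4)\le C_0\,\mathrm{fat}(c_0\theta r)\log(2/\theta)+32\theta^2T\log(1/\theta).\tag{20}$$

The intersection of $K$ with a cube of radius $r$ lies in a translate of $2K_r$. Thus
$$\mathcal N(K,r/2)\le\mathcal N(K,r)\,\mathcal N(K_r,r/4).$$
Apply this with $r_j=2^j\gamma/144$ for $j\ge1$, noting that $\mathcal N(K,r_j)=1$ for large $j$. Use (20) with $\theta_j=\theta_0/j$, where the absolute constant $\theta_0\le1/4$ is small enough that $32\sum_j\theta_j^2\log(1/\theta_j)\le1/288$. Lemma 5 then gives
$$\frac T{288}\le C_0\sum_{j\ge1}\mathrm{fat}(c_0\theta_jr_j)\log(2j/\theta_0).$$
Since $2^j/j\ge2^{j/2}/2$, this implies (19). ∎

It remains to turn shattering into a lower bound for all algorithms. That link appears in [17], and the nested construction below follows the approach of [10], [23].

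**Lemma 7.** *If $L\ge1$ is an integer and $0<\Delta\le r8^{-L-1}$, then $L\,\mathrm{fat}(r)\le4N(H,\Delta)$.*

*Proof.* Let $k=\mathrm{fat}(r)\ge1$, and take $h_1,\dots,h_k$ as in (18). Draw independent uniform signs $\sigma_{j,l}$ for $j\le k$ and $l\le L$. Define
$$o_{j,l}=-r\sum_{i=1}^{l-1}4^{-i}\sigma_{j,i},\qquad\phi_{j,l}(x)=\tfrac47r8^{-l}+2^{-l}\sigma_{j,l}\big(\langle h_j,x\rangle-o_{j,l}\big),$$
and let $J=-\max_{j,l}\phi_{j,l}$. The oracle uses the lexicographically first maximizing piece. This is an $H$-instance.

By (18), some $x\in\mathbf Q$ has $\langle h_j,x\rangle=o_{j,L+1}$ for every $j$. At that point, $\phi_{j,l}\le(\frac47-\frac23)r8^{-l}<0$. Hence $J(x^*)>0$.

Now put
$$\psi_{j,l}(x)=\tfrac47r8^{-l}+2^{-l}\big|\langle h_j,x\rangle-o_{j,l}\big|.$$
This function depends only on $\sigma_{j,1},\dots,\sigma_{j,l-1}$. We have $\phi_{j,l}\le\psi_{j,l}$, with equality at any given $x$ for at least one value of $\sigma_{j,l}$. The triangle inequality and $\frac1{14}+\frac12=\frac47$ give $\psi_{j,l+1}\le\psi_{j,l}$.

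We reveal the signs only as they are needed, in increasing order of $l$ for each $j$. To answer a query $x$, give each revealed piece the score $\phi_{j,l}(x)$. For each $j$, give its first unrevealed piece, if any, the score $\psi_{j,l}(x)$. Select the highest score, breaking ties lexicographically. If that piece is revealed, return it. Otherwise reveal its sign and repeat. The two inequalities above show that this reproduces the oracle.

Each newly revealed piece keeps its score, and is then returned, with conditional probability at least $1/2$. So $n$ queries reveal at most $2n$ signs in expectation. If $n\le kL/4$, then with probability at least $1/2$ some sign is still unrevealed after the $n$-th answer. In that event the returned value is at least some $\psi_{j,l}(x_n)$, so $-J(x_n)\ge\frac47r8^{-L}$.

The expected error is therefore at least $\frac27r8^{-L}>\Delta$, and this holds for some fixed choice of signs. Thus $N(H,\Delta)>kL/4$. ∎

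**Proof of Theorem 2.** (a) Suppose $\gamma>\Delta$, and put $c=c_1/64$. Apply Lemma 7 at accuracy $c\Delta$, with $r=c_12^{j/2}\Delta$ and $L=\lceil j/6\rceil$. This gives
$$\mathrm{fat}(c_12^{j/2}\gamma)\le24N(H,c\Delta)/j.$$
The left side vanishes for $j>2\log_2(G/(c_1\Delta))$. Since $\sum_{j\le n}\log(j+1)/j=O(\log^2(n+1))$, Lemma 6 yields
$$T<C\,N(H,c\Delta)\log^2\!\big(2+\log(G/\Delta)\big)$$
for a suitable absolute $C$. Together with (3), this proves (a).

(b) We have $N(H,\Gamma)\le2$. Lemma 7 with $L=9$ therefore shows that $\mathrm{fat}(r)=0$ for $r\ge8^{10}\Gamma$. For smaller $r$, the case $L=1$ gives
$$\mathrm{fat}(r)\le4+4(64\Gamma/r)^p\le C_p'(\Gamma/r)^p.$$
Substituting into (19), we obtain
$$T\le C_1C_p'\Big(\frac{\Gamma}{c_1\gamma}\Big)^p\sum_{j\ge1}2^{-jp/2}\log(j+1).$$
The series converges, so $\gamma\le C_p\Gamma T^{-1/p}$. The claim follows from (3). ∎
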